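\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\adr}{\mathrm{adr}}
\newcommand{\hs}{\texttt{HS}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On the Limits of Learning Thresholds of Parities\\
from Cyclic Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Roch, 2007] showed that thresholds of parities can be learned in polynomial time from a random walk that updates the $n$ variables in a fixed cyclic order. We determine how much this order can be relaxed in two directions. Suppose first that the walk cycles through blocks of $M$ variables and updates a random variable of each. Provided there are enough blocks, learning weight $s$ then has statistical query complexity $s^{\Omega(\log M/\log\log M)}$, even if a query sees a polynomially long stretch of the walk. We give a nearly matching algorithm with running time $\poly(n)\,s^{O(\log 2M)}$. Suppose next that each sweep updates every variable once, within $D$ places of its turn. Then polynomially many queries always suffice if and only if $D=O(\log n)$. Both negative results have counterparts for unrestricted algorithms. For instance, a polynomial-time Goldreich--Levin algorithm for $M=\sqrt n$ would learn $\ell$-dimensional noisy parities in time $2^{O(\sqrt{\ell\log\ell})}$.
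\end{abstract}

\section{Introduction}

Thresholds of parities (TOPs) of polynomial weight form a class that contains polynomial-size DNFs and decision trees. Jackson's Harmonic Sieve (\hs) learns them under the uniform distribution from membership queries~\cite{Ja97}. The queries serve a single purpose, which is to locate large Fourier coefficients by the algorithm of Goldreich and Levin~\cite{GL89,KM93}.

Several authors have asked whether watching a random walk can replace the queries. Bshouty et al.~\cite{BMOS05} learned DNFs from the walk that updates a uniformly random variable at each step. For TOPs of weight $s$ and the same walk, Jackson and Wimmer~\cite{JW14} obtained the running time $n^{O(\log(s/\eps))}$. Roch~\cite{Ro07} observed that all of \hs\ can be run in polynomial time if the variables are updated in a fixed cyclic order. He also proved a statistical query lower bound, but it concerns pairs of examples at distance $\omega(\log n)$ and its hard instances are parities, which are easy as soon as single updates are visible. The cryptographic separations in~\cite{BMOS05,Ro07,ELSW07} use classes built from pseudorandom functions. We know of no superpolynomial lower bound for TOPs from any walk that mixes in polynomial time by updating one variable at a time.

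We prove such bounds, and use them to find where Roch's positive result stops. Our first model lies between the two walks above. The variables are split into blocks of size $M$, the blocks take turns, and a random variable of the current block is updated. The case $M=1$ is the cyclic walk and $M=n$ is the walk of~\cite{BMOS05}. As long as there are at least $\log s\log M$ blocks, we show that the statistical query complexity lies between
\[
s^{\Omega(\log M/\log\log M)}\qquad\text{and}\qquad \poly(n)\,s^{O(\log 2M)}.
\]
For $M=\sqrt n$ and polynomial weight, the lower bound is $n^{\Omega(\log n/\log\log n)}$. Our second model keeps the cycle, but lets each sweep move every variable by up to $D$ places. Here \hs\ survives when $D=O(\log n)$, and for every $D=\omega(\log n)$ we construct a walk that defeats it. In both lower bounds a query may be an arbitrary function of $s^{\Omega(1)}$ consecutive examples. The hard functions are parity decision trees of logarithmic depth, which are learnable with membership queries even without boosting~\cite{KM93}. Finally, we show that the hard instances can be simulated from independent examples. This gives conditional lower bounds for all algorithms. None of our lower bounds applies to the endpoint $M=n$.

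The construction borrows two ideas. Awasthi, Feldman and Kanade~\cite{AFK13} placed a function on an error-correcting code to neutralize membership queries of constant radius. A walk is not local, however, and it does travel from one codeword to another. We arrange that when it does, its choice of variables along the way scrambles the input completely. Storing an input in the positions of a sparse vector is a device from reductions between dense and sparse noisy equations~\cite[Section 2.3]{BBTV24}, and matrices with full-rank submatrices play a related role in~\cite{JLS24}. Our algorithm for blocks combines the prefix search of~\cite{Ro07} with a halving argument in the spirit of the fingerprints of~\cite{JW14}.

Section~\ref{sec:prelim} defines the models. The lower bound for statistical queries is in Section~\ref{sec:neg}, and the reduction for general algorithms is in Section~\ref{sec:gen}. Section~\ref{sec:pos} contains the algorithms and the resulting thresholds.

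\section{Preliminaries}\label{sec:prelim}

We identify the Boolean cube with $\F^n$ and write $\chi_a(x)=(-1)^{a\cdot x}$. Logarithms are in base $2$.

\subsection{Learning Models}

A TOP of {\em weight} $s$ is a function $f=\sgn(\sum_a w_a\chi_a)$, where the $w_a$ are integers, $\sum_a|w_a|\le s$, and the sum never vanishes. To learn $f$ is to find, with high probability, a hypothesis that errs on at most an $\eps$ fraction of the cube.

A {\em schedule} is a random sequence of indices $i_1,i_2,\ldots$, chosen independently of everything else. It defines a walk in which $x^0$ is uniform and $x^t$ is obtained from $x^{t-1}$ by {\em updating} component $i_t$, that is, flipping it with probability $1/2$. The learner sees all the $i_t$, $x^t$ and $f(x^t)$.

In the {\bf Block Random Walk} model BRW($M$), the variables form $K=n/M$ blocks of size $M$. The $i_t$ are independent, and $i_t$ is uniform in block $t \bmod K$.

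A schedule has {\bf jitter} $D$ if it is a concatenation of independent, identically distributed permutations $\pi$ of $\{1,\ldots,n\}$, called {\em sweeps}, with $|\pi(j)-j|\le D$ for all $j$. Both BRW($1$) and jitter $0$ give the Cyclic Random Walk model of~\cite{Ro07}.

A {\bf Statistical Query} (SQ) of {\em order} $T$ is any function
\[
\Gamma\big(i_1,\ldots,i_T;\ x^0,\ldots,x^T;\ f(x^0),\ldots,f(x^T)\big)\in[-1,1].
\]
A valid answer with tolerance $\tau$ is a number within $\tau$ of $\expec[\Gamma]$. This is the analogue for walks of the queries of~\cite{Ke98}, and of the queries on tuples in~\cite{BKW03,Ro07,FG17}. The law of our walks is invariant under a time shift by $n$, so order $T$ covers every stretch of $T-n$ steps.

We call a class {\em $N$-hard at order $T$} if the following holds. For every algorithm making at most $N$ queries of order $T$ and tolerance $1/N$, there are a target $f$ and a valid oracle for which the output $h:\F^n\to\{1,-1\}$ satisfies $\expec[hf]>1/N$ with probability at most $2/N$. The algorithm may be adaptive, randomized and computationally unbounded. A superpolynomial $N$ thus excludes even weak learning.

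\subsection{Fourier Analysis}

For $\psi:\F^n\to[-1,1]$ let $\hat\psi(a)=\expec[\psi\chi_a]$ and $\mu(a)=\hat\psi(a)^2$. By Parseval's identity, $\mu$ is a measure of total mass at most $1$. Moreover $\expec_x[\psi(x)\psi(x+u)]=\sum_a\mu(a)\chi_a(u)$. Let $u$ be uniform among the vectors supported on a set $S$, and independent of $x$. Multiplying by $\chi_c(u)$ and averaging gives
\begin{equation}\label{eq:subcube}
\mu\{a: a_S=c\}=\expec[\psi(x)\psi(x+u)\chi_c(u)],\qquad c\in\F^S.
\end{equation}
Given the schedule, the pair $(x^0,x^t)$ is distributed as $(x,x+u)$ with $S=\{i_1,\ldots,i_t\}$.

\section{Negative Result for Statistical Queries}\label{sec:neg}

We will give each point a short {\em color} and a much longer {\em address}, both linear functions of the point. The target applies to the address a parity that depends on the color. Its weight is exponential only in the length of the color. The main step is to show that, along the walk, the points of a given color have independent uniform addresses. This makes the cost of learning exponential in the length of the address.

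We begin with a version for trajectories of the usual variance argument~\cite{Ke98,BF+94}.

\begin{lemma}\label{lem:span}
Let $\phi:\F^n\to\F^q$ be any map, and let $V$ be the linear span of $\phi(x^0),\ldots,\phi(x^T)$. Suppose that $\prob[u\in V]\le N^{-4}$ for all $u\ne0$, and that $\prob_x[\phi(x)=u]\le N^{-4}$ for all $u$. Then the class of functions $f_a=\chi_a\circ\phi$, $a\in\F^q$, is $N$-hard at order $T$.
\end{lemma}
\begin{proof}
Fix a query and let $\omega$ denote the unlabeled trajectory. For fixed $\omega$, the value of the query depends on $a$ only through the products $a\cdot u$ with $u\in V$. It can therefore be written as $\sum_{u\in V}c_\omega(u)\chi_a(u)$, where $\sum_u c_\omega(u)^2\le1$. Set $c_\omega(u)=0$ for $u\notin V$, and let $G(a)$ be the expectation of the query under $f_a$. For uniform $a$, the Cauchy--Schwarz inequality gives
\[
\mathrm{Var}_a[G(a)]=\sum_{u\neq0}\big(\expec_\omega[c_\omega(u)]\big)^2
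\le\sum_{u\ne0}\prob[u\in V]\,\expec_\omega[c_\omega(u)^2]\le N^{-4}.
\]
Likewise, every hypothesis $h$ satisfies
\[
\expec_a\big[(\expec[hf_a])^2\big]=\sum_u\big(\expec[h\,\mathbf 1\{\phi=u\}]\big)^2\le\sum_u\prob[\phi=u]^2\le N^{-4}.
\]

Let the oracle return $\expec_a[G(a)]$ whenever this is valid, and the exact value otherwise. Fix the coins of the algorithm and consider the run in which all answers are of the first kind. Its queries and hypothesis do not depend on $a$. By Chebyshev's inequality, this is the actual run and $\expec[hf_a]\le1/N$, except for a fraction $(N+1)N^{-2}\le2/N$ of the $a$'s. Averaging over the coins yields the required target.
\end{proof}

Colors will have $r$ bits and addresses $L$ bits, and each step will supply $m$ random bits. Call $(r,m,L)$ {\em admissible} if $r$ exceeds a sufficiently large absolute constant and
\begin{equation}\label{eq:adm}
64\le m\le r,\qquad 10r\le L\le\frac{rm}{16\log m}.
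\end{equation}
Fix such a triple, and put $d=\lceil3L/m\rceil$ and $k=\lceil r/2\rceil$. Note that $2d\le8L/m\le L/8$ and $L\le r^2$.

\begin{lemma}\label{lem:matrices}
Choose $H\in\F^{r\times L}$ and $B_1,\ldots,B_L\in\F^{L\times m}$ uniformly at random. With probability $1-o(1)$ as $r\to\infty$:
\begin{enumerate}
\item[(i)] every nonzero vector in the kernel of $H$ has more than $2d$ ones;
\item[(ii)] any $k+1$ cyclically consecutive columns of $H$ are linearly independent;
\item[(iii)] the columns of any $d$ of the matrices $B_j$ together span $\F^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $(em/8)^{8L/m}\le2^{r/2}$ vectors have at most $8L/m$ ones, so (i) fails with probability at most $2^{-r/2}$. Property (ii) fails with probability at most $L2^{k+1-r}$. If (iii) fails, some nonzero vector is orthogonal to all columns of some $d$ matrices. This has probability at most $2^L\cdot2^L\cdot2^{-md}\le2^{-L}$.
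\end{proof}

Fix matrices with these properties. We first work on an auxiliary cube with variables $z_{j,\alpha}$, where $\alpha\in\F^m$ and $j$ is an index modulo $L$. Define the linear maps
\[
y_j(z)=\sum_\alpha z_{j,\alpha}\in\F,\qquad
\sigma_j(z)=\sum_\alpha z_{j,\alpha}\,\alpha\in\F^m,
\]
\[
\col(z)=Hy(z)\in\F^r,\qquad \adr(z)=\sum_jB_j\sigma_j(z)\in\F^L.
\]
The vectors $(1,\alpha)$ span $\F^{1+m}$. Hence, for uniform $z$, all the $y_j$ and $\sigma_j$ are independent and uniform. By (iii), $\adr(z)$ is then uniform and independent of $y(z)$.

The {\em core walk} on this cube starts at a uniform $z^0$. Each step $t\ge1$ has a bit $\xi_t$ and a position $\alpha_t\in\F^m$. The bit equals $1$ with a fixed probability $p\in[1/4,1/2]$. The position is uniform, except at a prescribed set of {\em forced} steps, where it takes prescribed values. At most $d$ of any $L$ consecutive steps may be forced. All these random choices are independent. With $e_t$ the unit vector at $(t\bmod L,\alpha_t)$, let
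\[
z^t=z^{t-1}+\xi_te_t,\qquad \tilde z^t=z^{t-1}+e_t,\qquad \tilde z^0=z^0.
\]
We call the $\tilde z^t$ {\em probes}. Each state $z^t$ is one of $\tilde z^0,\ldots,\tilde z^t$. Forced steps and unvisited probes will be needed only for the jitter model.

The {\em skeleton} of the first $T$ steps is $(y(z^0),\xi_1,\ldots,\xi_T)$. It determines $y(\tilde z^t)$, and so the color of $\tilde z^t$, for all $t\le T$. It is {\em regular} if any $L$ consecutive bits $\xi_t$ include at least $2d$ ones. Since $2d\le L/8$, Hoeffding's inequality gives
\begin{equation}\label{eq:regular}
\prob[\text{the skeleton is not regular}]\le Te^{-L/32}.
\end{equation}

\begin{lemma}\label{lem:fresh}
Fix a color $v$ and condition on a regular skeleton. Then the addresses $\adr(\tilde z^t)$, taken over the times $t\le T$ with $\col(\tilde z^t)=v$, are independent and uniform in $\F^L$.
\end{lemma}
\begin{proof}
After conditioning, $\sigma(z^0)$ and the unforced positions remain independent and uniform. For $t\ge1$,
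\begin{equation}\label{eq:address}
\adr(\tilde z^t)=\adr(z^0)+\sum_{0<u<t}\xi_uB_u\alpha_u+B_t\alpha_t.
\end{equation}
The first address of color $v$ is uniform because $\adr(z^0)$ is.

Now let $t<t'$ be successive times of color $v$. Call a step $u\in(t,t']$ {\em effective} if $\xi_u=1$ or $u=t'$. We claim that at least $2d$ of the last $\min\{L,t'-t\}$ steps of $(t,t']$ are effective. For $t'-t\ge L$ this follows from regularity. Otherwise $t,\ldots,t'$ are distinct modulo $L$. The vector $y(\tilde z^t)+y(\tilde z^{t'})$ then has ones at the effective steps, possibly at $t$, and nowhere else. It is nonzero and lies in the kernel of $H$, so the claim follows from (i).

At least $d$ of these effective steps are unforced, and they are distinct modulo $L$. Their positions do not occur in any address up to time $t$. By (iii), their contribution $\sum B_u\alpha_u$ to $\adr(\tilde z^{t'})$ is uniform. So $\adr(\tilde z^{t'})$ is uniform given the earlier addresses of color $v$.
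\end{proof}

\begin{lemma}\label{lem:repeat}
Let $T\le2^{r/6}$, and let $J_v$ be the number of times $t\le T$ with $\col(\tilde z^t)=v$. Then $\prob[J_v>j]\le2^{-j}$ for every integer $j\ge0$.
\end{lemma}
\begin{proof}
Condition on the skeleton up to time $t$, and let $t'>t$. If $t'-t\le k$, then $\col(\tilde z^t)+\col(\tilde z^{t'})$ is a nontrivial combination of at most $k+1$ consecutive columns of $H$, and is nonzero by (ii). If $t'-t>k$, the fresh bits $\xi_{t'-k},\ldots,\xi_{t'-1}$ multiply independent columns. Given all other bits, at most one choice of these $k$ bits makes the two colors equal. Hence the color seen at time $t$ recurs by time $T$ with conditional probability at most $T(3/4)^{r/2}\le1/2$. Apply this at the successive occurrences of $v$.
\end{proof}

Next we place the core walk inside the two models.

\begin{lemma}\label{lem:embed}
If $M\ge2^m$ and $n/M\ge L$, then BRW($M$) has the property below. If $Lm4^m\le D\le n$, then so does some efficiently samplable schedule with jitter $D$.

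There is a linear map $\Lambda$ from $\F^n$ onto the auxiliary cube such that $T$ steps of the walk can be generated in time $\poly(n,T)$ from $T+n$ steps of a core walk, with every $\Lambda x^t$ equal to one of the probes.
\end{lemma}
\begin{proof}
In both cases $x^0$ is drawn uniformly from $\Lambda^{-1}(z^0)$.

For BRW($M$), let $\Lambda$ be the projection onto $2^m$ chosen variables in each of the first $L$ blocks. The steps in these blocks correspond to the core steps, and none is forced. We may assume $2^m\le M<2^{m+1}$; for larger $M$, let each $z_{j,\alpha}$ instead be the sum of its own $\lfloor M/2^m\rfloor$ variables of block $j$. A step in one of these blocks changes $\Lambda x$ with some probability $p\in[1/4,1/2]$, and when it does, the position is uniform. So if $\xi_t=1$, we draw the update conditioned on adding $e_t$ to $\Lambda x$. If $\xi_t=0$, we draw it conditioned on leaving $\Lambda x$ unchanged. Steps in other blocks are drawn directly.

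For jitter $D$, take $p=1/2$ and $R=m2^m$. Let each $z_{j,\alpha}$ be the sum of its own $R$ variables of $x$, called its {\em copies}. For these we use the first $L2^mR\le D$ variables. A sweep will correspond to $R$ rounds of $L$ core steps.

Split the $L$ indices into $\lceil L/d\rceil\le m/2$ groups of size at most $d$. Give each pair (group, $\alpha$) its own even-numbered round of the sweep, and in that round force the steps of the group to position $\alpha$. Any $L$ consecutive steps meet at most one even round, so at most $d$ of them are forced. In each sweep, every $z_{j,\alpha}$ is now selected at least once and at most $R$ times.

Replace each core step by a run of updates. The run consists of one copy of the selected variable that has not yet been updated in this sweep. If this is the last selection of that variable in the sweep, the run consists of all its remaining copies instead. After the $R$ rounds, update the other variables of $x$ in their natural order. This gives a permutation that moves only the first $D$ indices. It depends only on the positions $\alpha_t$ of the current sweep, so the sweeps are independent and identically distributed.

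Within the run for step $t$, choose the flips uniformly subject to their number having parity $\xi_t$. Since $p=1/2$, all flips are fair, independent, and independent of the schedule. During this run $\Lambda x$ stays in $\{z^{t-1},\tilde z^t\}$, and it ends at $z^t$. Finally, $T$ steps use at most $RL\lceil T/n\rceil\le T+n$ core steps.
\end{proof}

\begin{theorem}\label{thm:neg}
There are constants $c,C>0$ such that the following holds whenever $n\ge C$ and $s\ge(n+T)^{13}$.
\begin{enumerate}
\item[(a)] If $M\ge C$ and $n/M\ge C\log s$, then in BRW($M$) the TOPs of weight $s$ are $N$-hard at order $T$, with
\[
N=\min\left\{2^{cn/M},\ s^{c\log M/\log\log M}\right\}.
\]
\item[(b)] If $D=B\log s\le n$ with $B\ge C$, there is an efficiently samplable schedule with jitter $D$ for which the TOPs of weight $s$ are $N$-hard at order $T$, with
\[
N=s^{c\log B/\log\log B}.
\]
\end{enumerate}
\end{theorem}
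\begin{proof}
Let $r=\lfloor\frac12\log s\rfloor$. In the two cases take, respectively,
\begin{align}
m&=\lfloor\log M\rfloor, & L&=\min\left\{\frac nM,\ \Big\lfloor\frac{rm}{16\log m}\Big\rfloor\right\},\label{eq:para}\\
m&=\Big\lfloor\frac13\log\frac Dr\Big\rfloor, & L&=\Big\lfloor\frac{rm}{16\log m}\Big\rfloor.\label{eq:parb}
\end{align}
For large $C$ the triple is admissible. Lemma~\ref{lem:embed} applies, in the second case because $Lm4^m\le rm^24^m\le r8^m\le D$. Also $T+n\le s^{1/13}\le2^{r/6}$. It is enough to prove hardness with $N=2^{L/160}$.

For a table $a=(a_v)_{v\in\F^r}$ with entries in $\F^L$, define
\[
f_a(x)=\chi_{a_{\col(z)}}(\adr(z)),\qquad z=\Lambda x.
\]
This is a TOP of weight $4^r\le s$, since
\[
2^rf_a(x)=\sum_{v,w\in\F^r}(-1)^{w\cdot v}\,\chi_w(\col(z))\,\chi_{a_v}(\adr(z)).
\]
We have $f_a=\chi_a\circ\phi$, where $\phi(x)$ is the table with $\adr(z)$ in entry $\col(z)$ and zero elsewhere. As $\phi(x)$ determines the uniform vector $\adr(z)$, it takes each value with probability at most $2^{-L}$.

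Let $u$ be a nonzero table, and pick $v$ with $u_v\ne0$. Couple the walk with $T+n$ core steps as in Lemma~\ref{lem:embed}. If $u$ lies in the span $V$ of the $\phi(x^t)$, then $u_v$ is the sum of the addresses of a nonempty set of probes of color $v$. Given a regular skeleton, each such sum is uniform by Lemma~\ref{lem:fresh}, so this has probability at most $2^{J_v-L}$. By (\ref{eq:regular}), Lemma~\ref{lem:repeat} and $r\le L/10$,
\[
\prob[u\in V]\le2^{L/60}e^{-L/32}+2^{-\lfloor L/2\rfloor}+2^{-L/2}\le2^{-L/40}.
\]
Lemma~\ref{lem:span} concludes the proof.
\end{proof}

Each $f_a$ is a parity decision tree of depth $r+1$: it reads the color and then one more parity. It has at most $s$ nonzero Fourier coefficients.

\section{Negative Result for General Algorithms}\label{sec:gen}

A walk of length $\poly(n,s)$ contains enough independent examples to determine a good hypothesis by exhaustive search. A lower bound for algorithms that see the entire walk must therefore be computational. We obtain one by solving (\ref{eq:address}) for the positions.

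Fix an admissible triple and one of the walks of Lemma~\ref{lem:embed}. For $g:\F^L\to\{1,-1\}$, let
\[
f_g(x)=\begin{cases}g(\adr(\Lambda x))&\text{if }\col(\Lambda x)=0,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:sim}
Given independent uniform examples of an arbitrary $g$, one can generate $T$ steps of the walk labeled by $f_g$ in time $\poly(n,T)$, up to total variation distance $(T+n)e^{-L/32}$.
\end{theorem}
\begin{proof}
Draw a skeleton of length $T+n$, and give up if it is not regular. By (\ref{eq:address}), the list of addresses of the probes of color $0$ is a known affine function of $\sigma(z^0)$ and the unforced positions. By Lemma~\ref{lem:fresh}, this function is onto.

Request one example $\langle u,g(u)\rangle$ for each of these probes. By Gaussian elimination, choose $\sigma(z^0)$ and the unforced positions uniformly among those for which the addresses are the $u$'s received. A uniform preimage of a uniform point under a surjective affine map is uniform, so these variables have the correct law. Choose $z^0$ uniformly with the given $y(z^0)$ and $\sigma(z^0)$. We now have a core walk and know the label of each probe. Lemma~\ref{lem:embed} turns it into the required walk. The only error comes from (\ref{eq:regular}).
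\end{proof}

In the problem of learning parity with noise (LPN), one must find $a\in\F^\ell$ from independent uniform examples of $\chi_a$ whose labels are flipped independently at a given rate.

\begin{corollary}\label{cor:lpn}
Let $r=\lceil\log n\rceil$. Consider either BRW($M$) with $M=\omega(1)$ and $n/M=\omega(\log n)$, or the schedule of Lemma~\ref{lem:embed} with jitter $D=\omega(\log n)$. Define $m$ and $L$ by (\ref{eq:para}) or (\ref{eq:parb}), so that $L=\omega(\log n)$.
\begin{enumerate}
\item[(a)] Suppose TOPs can be learned from this walk in time $\poly(n,s,1/\eps)$. Then TOPs of weight $n^2$ on $L$ variables, including all functions of at most $\log n$ of these variables, can be learned to error $1/n$ from independent uniform examples in time $\poly(n)$.
\item[(b)] Suppose that for every Boolean function, a list containing the indices of all Fourier coefficients of magnitude at least $\gamma$ can be found from this walk in time $\poly(n,1/\gamma)$. Then LPN in dimension $L$, at any noise rate up to $\frac12-\frac1n$, can be solved in time $\poly(n)$.
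\end{enumerate}
\end{corollary}
\begin{proof}
Draw the matrices as in Lemma~\ref{lem:matrices}. Since $L=\omega(\log n)$, the error in Theorem~\ref{thm:sim} is $o(1)$ for every polynomial $T$. The subspace $W=\{x:\col(\Lambda x)=0\}$ has density at least $2^{-r}\ge1/(2n)$.

(a) A function of $j\le\log n$ variables has weight at most $4^j\le n^2$, as one sees by multiplying its Fourier expansion by $2^j$. If $g=\sgn(P)$ has weight $n^2$, then
\[
f_g(x)=\sgn\Big(1+2P(\adr(\Lambda x))\sum_{w\in\F^r}\chi_w(\col(\Lambda x))\Big)
\]
has weight $O(n^3)$. Learn it from the simulated walk with $\eps=2^{-r}/n$. The hypothesis has error at most $1/n$ on $W$. To predict $g(u)$, evaluate it at a uniform point of $W$ with address $u$. For uniform $u$ this point is uniform in $W$, so this randomized predictor has error at most $1/n$.

(b) Let $g=\chi_a\cdot\zeta$, where $\zeta$ is a table of independent noise signs with mean at least $2/n$. Then $q$ examples of $g$ are distributed as LPN examples unless an input repeats, which has probability at most $q^22^{-L}=o(1)$ for polynomial $q$. With probability $1-o(1)$, the average $\bar\zeta$ of the table is at least $1/n$. Color and address are independent, so for $a\ne0$,
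\[
\expec_x[f_g(x)\chi_a(\adr(\Lambda x))]=\prob[x\in W]\,\bar\zeta\ge\frac1{2n^2}.
\]
Thus the list for $\gamma=1/(2n^2)$ contains the parity $\chi_a\circ\adr\circ\Lambda$. This parity determines $a$, because $\adr\circ\Lambda$ is onto. Test the resulting candidates, together with $a=0$, on fresh examples.
\end{proof}

For $M=\sqrt n$, or for $D=n^{\Omega(1)}$, we have $L=\Theta(\log^2n/\log\log n)$. The conclusion of (b) is then an algorithm for LPN in dimension $\ell$ with running time $2^{O(\sqrt{\ell\log\ell})}$. The best known bound at constant noise rate is $2^{O(\ell/\log\ell)}$~\cite{BKW03}. The conclusion of (a) is that $j$-juntas on $\Theta(j^2/\log j)$ variables can be learned in time $2^{O(j)}$, whereas known algorithms take time $2^{\Theta(j\log j)}$.

\section{Harmonic Sieve with Blocks and Jitter}\label{sec:pos}

We now show that the exponent in Theorem~\ref{thm:neg}(a) is optimal up to the factor $\log\log M$ when there are enough blocks, and that both parts of that theorem locate the boundary of polynomial complexity exactly. We do not close the $\log\log M$ gap.

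\begin{theorem}\label{thm:pos}
TOPs of weight $s$ can be learned to error $\eps\le1/2$
\begin{enumerate}
\item[(a)] in BRW($M$), in time $\poly(n)\,(s/\eps)^{O(\log2M)}$;
\item[(b)] under any schedule with jitter $D$, in time $2^{O(D)}\poly(n,s,1/\eps)$.
\end{enumerate}
Both algorithms need only SQs of order $O(n\log(s/\eps))$, whose number and inverse tolerance obey the same bounds.
\end{theorem}

Combining this with Theorem~\ref{thm:neg} gives the two thresholds.

\begin{corollary}
Let $T=n^b$ for a constant $b\ge2$, let $s=(n+T)^{13}$, and fix $\eps\in(0,1/2)$. Consider learning TOPs of weight $s$ with polynomially many SQs of order $T$ and inverse polynomial tolerance. In BRW($M$) with $M=o(n/\log n)$, this is possible if and only if $M=O(1)$. It is possible under all schedules with jitter $D$ if and only if $D=O(\log n)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
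An SQ can be answered by averaging over independent stretches of the walk. To obtain a new stretch, wait until every variable has been updated and the time is a multiple of $n$. It therefore suffices to describe SQ algorithms.

We first recall why it is enough to find large coefficients~\cite{Ja97}, using the logistic form of boosting. Let $f=\sgn(\sum_aw_a\chi_a)$ and $\gamma=\eps/(2s)$. Maintain a real combination $P$ of parities, initially $0$, and let $\psi=f/(1+e^{fP})$. If $\sgn(P)$ has error more than $\eps$, then
\[
\sum_aw_a\hat\psi(a)\ge\expec|\psi|\ge\eps/2,
\]
so some $|\hat\psi(a)|\ge\gamma$. Given a list containing all such $a$, we estimate the listed coefficients within $\gamma/4$ and stop if no estimate reaches $3\gamma/4$ in magnitude. Otherwise we have an $a$ with $|\hat\psi(a)|\ge\gamma/2$, and we add $\gamma\,\sgn(\hat\psi(a))\chi_a$ to $P$. This lowers the nonnegative potential $\expec[\ln(1+e^{-fP})]$ by at least $\gamma^2/2-\gamma^2/8$, so there are $O(\gamma^{-2})$ iterations. It remains to list all $a$ with $\mu(a)\ge\theta$, where $\mu=\hat\psi^2$ and $\theta=\gamma^2$.

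\medskip
(a) Let $Q$ be the product of $\mu$ and the law of the schedule. Put $q=\lfloor\log_{3/2}(1/\theta)\rfloor$ and $\eta=\theta M^{-q}$. We grow a tree whose nodes at depth $t$ are disjoint events depending on $(a,i_1,\ldots,i_t)$. The root is the whole space. For a node $\nu$ at depth $t$, a variable $i$ in the block of step $t+1$, and $\beta\in\F$, let
\[
\nu_{i,\beta}=\nu\cap\{i_{t+1}=i,\ a_i=\beta\}.
\]
Estimate each $Q(\nu_{i,\beta})$ within $\eta/(6M)$, and let the {\em guess} $b_i$ be the value of $\beta$ with the larger estimate. Partition $\nu$ into $M+1$ children: the {\em pass} $\bigcup_i\nu_{i,b_i}$, and for each $i$ the {\em correction} $\nu_{i,1-b_i}$.

By induction, once the schedule is fixed, the set of $a$ allowed by $\nu_{i,\beta}$ is either empty or of the form $\{a:a_S=c\}$, with $S=\{i_1,\ldots,i_{t+1}\}$ and $c$ easily computed. By (\ref{eq:subcube}), each estimate is thus a single SQ of order $t+1$.

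We know the mass of each child within $\eta/6$, and we keep those whose estimate is at least $2\eta/3$. Every child of mass at least $\eta$ is kept, and every kept child has mass at least $\eta/2$. So each level has at most $2/\eta$ nodes. Moreover $Q(\nu_{i,0})+Q(\nu_{i,1})=Q(\nu)/M$. Hence, if $Q(\nu)\ge\eta$, every correction has mass at most
\begin{equation}\label{eq:halving}
\frac{Q(\nu)}{2M}+\frac\eta{6M}\le\frac2{3M}\,Q(\nu).
\end{equation}
Grow the tree for $q+1$ rounds of $K$ steps. Along the path to a node of the last level, the guesses made in one round form a vector of $\F^n$. Output all these vectors.

Suppose $\mu(a^*)\ge\theta$. Starting at the root, take the pass if the guesses agree with $a^*$ on the whole current block. Otherwise take the correction at some variable where they disagree. We claim that the node $\nu$ reached after any number of steps, $j$ of which were corrections, is kept and satisfies
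\[
\eta\le\theta M^{-j}\le Q(\nu)\le\Big(\frac2{3M}\Big)^j.
\]
The middle inequality holds because $\nu$ contains the event that $a=a^*$ and the schedule picks the specified variables at the $j$ corrections. The last follows from the claim for the parent and (\ref{eq:halving}). Together they give $\theta\le(2/3)^j$, so $j\le q$. This proves the first inequality, and hence $\nu$ is kept.

One of the $q+1$ rounds therefore has no correction, and its guesses spell out $a^*$. The running time is $\poly(n,1/\eta)=\poly(n)\,\theta^{-O(\log2M)}$.

\medskip
(b) Let $S=\{1,\ldots,j\}$ and $t=\min\{j+D,n\}$. The first $t$ steps update all of $S$ and exactly $t-j\le D$ other variables. Whatever the sweep, the event $E$ that $x^0$ and $x^t$ agree outside $S$ has probability $2^{j-t}$. Given $E$, the difference $x^0+x^t$ is uniform among the vectors supported on $S$ and independent of $x^0$. By (\ref{eq:subcube}),
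\[
\mu\{a:a_S=c\}=2^{t-j}\,\expec\big[\mathbf 1_E\,\psi(x^0)\psi(x^t)\chi_c(x^0+x^t)\big].
\]
An SQ of tolerance $2^{-D}\theta/4$ thus gives the mass of any prefix within $\theta/4$. As in~\cite{GL89,KM93}, extend prefixes one bit at a time and keep those whose estimate is at least $3\theta/4$. At most $2/\theta$ survive at each length, and they include the prefixes of every $a$ with $\mu(a)\ge\theta$.
\end{proof}

\end{document}
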